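# A SHORT PROOF OF STRONG CONVERGENCE FOR THE PRECONDITIONED TIKHONOV REGULARISED PROXIMAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a maximally monotone operator with at least one zero in a real Hilbert space, and let $C$ be a bounded, self-adjoint, coercive linear operator. Battahi, Chbani and Riahi (2026) showed that, for slowly varying, vanishing and nonsummable parameters, the iteration $0\in C(u_{k+1}-u_k)+Mu_{k+1}+\varepsilon_{k+1}u_{k+1}$ converges strongly to the zero of minimum norm. We give a short proof that assumes only $\varepsilon_k>0$, $\varepsilon_k\to0$ and $\sum\varepsilon_k=+\infty$. It uses one monotonicity inequality and one weak limit. It needs no prior bound on the iterates, no prior decay of the residuals and no case distinction. We also prove their energy estimate, whose constant has to be restricted, and we find the exact admissible range. The same inequalities bound the error in terms of the Tikhonov curve and give residual rates when $\varepsilon_k$ is proportional to $1/k$.

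**Keywords.** Maximally monotone operator; Minimum norm solution; Preconditioned proximal algorithm; Strong convergence; Tikhonov regularization.

## 1. Introduction

This paper concerns the approximation, in norm, of a solution to the inclusion

$$\text{find } u\in\mathscr H \text{ such that } 0\in Mu, \tag{$\mathscr M$}$$

under the standing assumptions

$$\begin{cases}
*\ \ \mathscr H \text{ is a real Hilbert space},\\
*\ \ M:\mathscr H\to2^{\mathscr H}\text{ is maximally monotone and } M^{-1}0\neq\emptyset,\\
*\ \ C \text{ is linear and self-adjoint, and } \beta\|u\|^2\le\langle Cu,u\rangle\le\alpha\|u\|^2 \text{ on } \mathscr H,\text{ with } 0<\beta\le\alpha.
\end{cases}\tag{$\mathbf H_0$}$$

We write $\bar u$ for the element of minimum norm of $M^{-1}0$. Given $u_0\in\mathscr H$ and parameters $\varepsilon_k>0$, Battahi, Chbani and Riahi [1] study the algorithm

$$C(u_k-u_{k-1})+\xi_k+\varepsilon_ku_k=0,\qquad \xi_k\in Mu_k,\qquad k\ge1. \tag{$S_k$}$$

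For suitable $M$ and $C$, it is a regularised form of the Chambolle–Pock method [2]. Their main result, [1, Theorem 4.1], is stated under the conditions

$$\sum_k\frac{\beta\varepsilon_k}{1+\beta\varepsilon_k}=+\infty,\qquad \frac{(\varepsilon_{k+1}-\varepsilon_k)^2}{\beta\varepsilon_{k+1}^2}\to0. \tag{1.1}$$

It asserts that $\{u_k\}$ is bounded, that an energy estimate holds, that the residuals vanish, and that $u_k\to\bar u$ strongly. These four assertions are proved in turn, with the help of a convergence criterion and two lemmas on real sequences.

Let us place this result among earlier ones. The proximal algorithm converges weakly [3], but it may fail to converge strongly [4]. Lehdili and Moudafi [5] and Xu [6] obtained strong convergence by adding a Tikhonov term. The proofs known to us for this method, and for the closely related Halpern method, follow three routes. Each of them starts by bounding the iterates.

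The first route shows that the residuals vanish along the whole sequence, and only then identifies the limit. It needs a condition on $\varepsilon_{k+1}-\varepsilon_k$. This is the route of [1], of Cominetti, Peypouquet and Sorin [7] and Boţ and Nguyen [8] in continuous time, and of Zhang, Zhang and Wang [9] for a preconditioned Halpern method.

For $C=I$, the condition on the differences is known to be unnecessary; see Wang and Cui [10], Aoyama and Toyoda [11], and Sipoş [12, Corollary 3.5]. The usual proof is the second route. It separates two cases, according to whether the distance to the solution is eventually monotone, and treats the second case with Maingé's lemma [13]. Saejung and Yotkaew [14] packaged this argument as a lemma on real sequences.

The third route is the shortest we know, and the closest to ours. It moves the squared step, divided by the parameter, into the error term of the basic recursion. After bounding the iterates, it shows that the upper limit of the error term is finite. It then estimates this limit along a subsequence, using the variational inequality of the projection, and concludes with a lemma on real sequences. We recall this device from Wang, Wang and Xu [15], and it may have earlier sources.

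Our proof combines that device with the expansion of $\langle u_k,u_k-\bar u\rangle$ into squared norms used in [1, Proposition 4.1], whose continuous counterpart is in [7]. The error term then becomes $\|\bar u\|^2-m_k$, where

$$m_k:=\|u_k\|^2+\frac1{\varepsilon_k}\big\langle C(u_k-u_{k-1}),u_k-u_{k-1}\big\rangle. \tag{1.2}$$

The point is that $m_k$ controls both the iterate and the step. Wherever the error term is positive, the iterate is automatically bounded and the residual is automatically small. Nothing therefore has to be proved beforehand. Strong convergence comes first, and boundedness and the decay of the residuals follow from it.

Theorem 3.1 proves the four assertions of [1, Theorem 4.1] without the second condition in (1.1). Two corrections to the printed statement are unavoidable.

- The condition $\varepsilon_k\to0$ is used in the proof in [1], but it does not follow from (1.1). It must be assumed (Example 4.1).
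- The energy estimate is printed with the constant $b=\beta$. We prove it for every $0<b<2/\alpha$, and it is false in general for $b\ge2/\alpha$ (Example 4.2). The printed form is thus valid when $\alpha\beta<2$. This holds in the primal-dual application, and it can always be arranged by lowering $\beta$. The other three assertions need no such restriction.

Section 2 fixes the notation. Section 3 contains the proof, followed by an error bound, convergence rates and the primal-dual application. Section 4 gives the two examples.

## 2. Notations and Preliminaries

Set $\langle u,w\rangle_C=\langle Cu,w\rangle$ and $\|u\|_C^2=\langle Cu,u\rangle$. By $(\mathbf H_0)$, the norms $\|\cdot\|$ and $\|\cdot\|_C$ are equivalent, and $\|Cu\|^2\le\alpha\|u\|_C^2$. For both inner products we use the identity

$$2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2. \tag{2.1}$$

We need three textbook facts about a maximally monotone operator $M$; see [16].

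**(F1)** The sets $M^{-1}0$ and $Mu$ are closed and convex. When $Mu\ne\emptyset$, its element of minimum norm is denoted by $M^ou$.

**(F2)** If $\zeta_n\in Mw_n$, $w_n\rightharpoonup w$ weakly and $\zeta_n\to0$ strongly, then $0\in Mw$. Indeed, for any $\zeta\in Mz$, one passes to the limit in $\langle\zeta_n-\zeta,w_n-z\rangle\ge0$ and then uses maximality.

**(F3)** (Minty's theorem.) The operator $(I+M)^{-1}$ is single-valued and defined everywhere.

The operator $B^{-1}M$, with $B=C+\varepsilon_kI$, is maximally monotone for the inner product $\langle B\cdot,\cdot\rangle$. Hence (F3) shows that $(S_k)$ defines a unique sequence. For $k\geq1$ we put

$$v_k=u_k-u_{k-1},\qquad E_k=\tfrac12\|v_k\|_C^2,\qquad \Pi_k=\prod_{j=1}^k\Big(1+\frac{\varepsilon_j}{\alpha}\Big).$$

We also put $\Pi_0=1$ and $s_k=\|u_k-\bar u\|_C^2$ for $k\ge0$. In this notation, $\xi_k=-Cv_k-\varepsilon_ku_k$ and $m_k=\|u_k\|^2+\|v_k\|_C^2/\varepsilon_k$.

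## 3. The Implicit Algorithm

### 3.1. Reaching the zero of minimum norm

**Theorem 3.1.** *Assume $(\mathbf H_0)$, and let $\{u_k\}$ be generated by $(S_k)$ with*

$$\varepsilon_k>0,\qquad \varepsilon_k\to0,\qquad \sum_k\varepsilon_k=+\infty. \tag{3.1}$$

*Then:*

(1) *the sequence $\{u_k\}$ is bounded;*

(2) *for every $0<b<2/\alpha$, there is $R_0>0$ such that, for all $k\ge1$,*

$$E_{k+1}\le\frac{1}{1+b\varepsilon_{k+1}}E_k+\frac{(\varepsilon_{k+1}-\varepsilon_k)^2}{\varepsilon_{k+1}(1+b\varepsilon_{k+1})}R_0; \tag{3.2}$$

(3) *$\xi_k\to0$ and $M^ou_k\to0$ strongly;*

(4) *$u_k\to\bar u$ strongly.*

*Proof.* **(4)** Since $0\in M\bar u$, monotonicity gives $\langle\xi_k,u_k-\bar u\rangle\ge0$, that is,

$$2\langle v_k,u_k-\bar u\rangle_C+2\varepsilon_k\langle u_k,u_k-\bar u\rangle\le0.$$

By (2.1), this reads

$$\big(\|v_k\|_C^2+s_k-s_{k-1}\big)+\varepsilon_k\big(\|u_k\|^2+\|u_k-\bar u\|^2-\|\bar u\|^2\big)\le0.$$

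As $\|u_k-\bar u\|^2\ge s_k/\alpha$, we obtain

$$\Big(1+\frac{\varepsilon_k}{\alpha}\Big)s_k\le s_{k-1}+\varepsilon_k\big(\|\bar u\|^2-m_k\big). \tag{3.3}$$

Fix $r>0$. We claim that $m_k\ge\|\bar u\|^2-r$ for all large $k$. Otherwise, along a subsequence,

$$\|u_k\|^2\le\|\bar u\|^2-r\qquad\text{and}\qquad\|v_k\|_C^2\le\varepsilon_k\|\bar u\|^2.$$

This subsequence is bounded, and $\xi_k=-Cv_k-\varepsilon_ku_k\to0$ along it. By (F2), it has a weak cluster point $w\in M^{-1}0$. Then $\|w\|^2\le\|\bar u\|^2-r$, which contradicts the definition of $\bar u$.

For all large $k$, (3.3) therefore gives

$$\Big(1+\frac{\varepsilon_k}{\alpha}\Big)(s_k-\alpha r)\le s_{k-1}-\alpha r.$$

So $\Pi_k(s_k-\alpha r)$ is eventually nonincreasing, and hence bounded above. Since $\Pi_k\ge\alpha^{-1}\sum_{j\le k}\varepsilon_j\to+\infty$, it follows that $\limsup s_k\le\alpha r$. As $r$ is arbitrary, $u_k\to\bar u$.

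**(1) and (3)** By (4), $\{u_k\}$ is bounded and $v_k\to0$. Hence $\|M^ou_k\|\le\|\xi_k\|=\|Cv_k+\varepsilon_ku_k\|\to0$.

**(2)** Write $\varepsilon=\varepsilon_{k+1}$ and $\Delta=\varepsilon_{k+1}-\varepsilon_k$. Subtract two consecutive instances of $(S_k)$ and take the inner product with $v_{k+1}$. Since $\langle\xi_{k+1}-\xi_k,v_{k+1}\rangle\ge0$, we get

$$\|v_{k+1}\|_C^2+\varepsilon\|v_{k+1}\|^2\le\langle v_k,v_{k+1}\rangle_C-\Delta\langle u_k,v_{k+1}\rangle.$$

Let $L>0$ be an upper bound for the numbers $\|u_k\|/\sqrt\beta$. The Cauchy–Schwarz inequality and $(\mathbf H_0)$ yield

$$\Big(1+\frac{\varepsilon}{\alpha}\Big)\|v_{k+1}\|_C\le\|v_k\|_C+L|\Delta|. \tag{3.4}$$

Put $\theta=2/\alpha-b>0$, so that $(1+b\varepsilon)(1+\theta\varepsilon)\le(1+\varepsilon/\alpha)^2$. Squaring (3.4) and using Cauchy–Schwarz again,

$$(1+b\varepsilon)(1+\theta\varepsilon)\|v_{k+1}\|_C^2\le\big(\|v_k\|_C+L|\Delta|\big)^2\le(1+\theta\varepsilon)\Big(\|v_k\|_C^2+\frac{L^2\Delta^2}{\theta\varepsilon}\Big).$$

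This is (3.2) with $R_0=L^2/(2\theta)$. □

**Remark 3.1.** The first condition in (1.1) implies $\sum\varepsilon_k=+\infty$, so Theorem 3.1 covers every vanishing sequence allowed in [1]. The proof of [1, Proposition 4.1] reaches (3.3) with $\|u_k\|^2$ in place of $m_k$, because it discards $\|v_k\|_C^2$. The smallness of $v_k$ must then be recovered from the energy estimate and the second condition in (1.1). Here, the energy estimate plays no part in the convergence proof.

### 3.2. An explicit bound on the error

The weak limit taken above can be replaced by an inequality. For $\eta>0$, let $z_\eta$ be the unique solution of $0\in Mz+\eta z$, which exists by (F3). Set

$$\rho(\eta)=\|\bar u\|^2-\|z_\eta\|^2.$$

Comparison with the curve $z_\eta$ is a classical idea that goes back to Browder [17]; see also [12, Lemma 3.3]. We evaluate the curve at a parameter of order $\sqrt{\varepsilon_k}$.

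**Proposition 3.1.** *Assume $(\mathbf H_0)$. Then $0\le\rho(\eta)\to0$ as $\eta\to0$. Moreover, for any positive sequence $\{\varepsilon_k\}$, the iterates of $(S_k)$ satisfy*

$$\|u_k-\bar u\|_C^2\le\frac{1}{\Pi_k}\Big(\|u_0-\bar u\|_C^2+\sum_{j=1}^k\varepsilon_j\Pi_{j-1}\,\rho\big(\varepsilon_j+\sqrt{\alpha\varepsilon_j}\big)\Big). \tag{3.5}$$

*Proof.* Monotonicity gives $\langle z_\eta,z_\eta-\bar u\rangle\le0$, so $\|z_\eta\|\le\|\bar u\|$. By (F2), every weak cluster point of $z_\eta$ as $\eta\to0$ is a zero of $M$. Hence $\liminf\|z_\eta\|\ge\|\bar u\|$, which proves the first assertion.

Let $\mu=\sqrt{\alpha\varepsilon_k}$ and $z=z_{\varepsilon_k+\mu}$. The pairs $(u_k,-Cv_k)$ and $(z,-\mu z)$ lie in the graph of the monotone operator $M+\varepsilon_kI$. Therefore

$$\|u_k\|^2-\|z\|^2-\|u_k-z\|^2=2\langle z,u_k-z\rangle\ge\frac2\mu\langle Cv_k,u_k-z\rangle\ge-\frac{\|Cv_k\|^2}{\mu^2}-\|u_k-z\|^2.$$

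Since $\|Cv_k\|^2\le\alpha\|v_k\|_C^2$, this gives $m_k\ge\|z\|^2$. Insert this bound in (3.3), whose derivation used only $\varepsilon_k>0$. Multiplying by $\Pi_{k-1}$ and summing gives (3.5). □

The weights $\varepsilon_j\Pi_{j-1}/\Pi_k$ add up to less than $\alpha$. Under (3.1), each of them tends to $0$ as $k\to+\infty$. So (3.5) gives a second proof of Theorem 3.1(4), in which no subsequence of the iterates appears.

### 3.3. The case $\varepsilon_k=\alpha\delta/(k+c)$

The next argument is a discrete analogue of [8, Proposition 2.6]; see [18] for a similar treatment of Halpern-type iterations.

**Theorem 3.2.** *Assume $(\mathbf H_0)$. Let $\{\varepsilon_k\}$ be positive, with $\varepsilon_k=\alpha\delta/(k+c)$ for all large $k$, where $\delta>0$ and $c\in\mathbb R$. Then $\|v_k\|$, $\|\xi_k\|$ and $\|M^ou_k\|$ are $\mathscr O(r_k)$, where*

$$r_k=\begin{cases}k^{-1}&\text{if }\delta>1,\\ k^{-1}\ln k&\text{if }\delta=1,\\ k^{-\delta}&\text{if }\delta<1.\end{cases}$$

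*Proof.* Here (3.1) holds, $\ln\Pi_k=\delta\ln k+\mathscr O(1)$, and $|\varepsilon_{k+1}-\varepsilon_k|=\mathscr O(k^{-2})$. Multiplying (3.4) by $\Pi_k$ and summing, we get

$$\|v_k\|_C=\mathscr O\Big(k^{-\delta}\Big(1+\sum_{j<k}j^{\delta-2}\Big)\Big)=\mathscr O(r_k).$$

Finally, $\|M^ou_k\|\le\|\xi_k\|\le\sqrt\alpha\,\|v_k\|_C+\varepsilon_k\|u_k\|=\mathscr O(r_k)$. □

The choice $\varepsilon_k=d/(\beta(k-d-1))$ of [1, Theorem 4.2] corresponds to $\delta=d/(\alpha\beta)$. If $\alpha\beta<2$, then $\delta>d/2$. We then obtain $\mathscr O(k^{-1})$ for $d\ge2$ and $o(k^{-d/2})$ for $0<d<2$. This contains the three rates stated there, and removes the logarithm at $d=2$.

### 3.4. Application to composite convex minimization

Let $\mathscr X$ and $\mathscr Y$ be real Hilbert spaces. Let $f$ and $g$ be proper, closed, convex functions on $\mathscr X$ and $\mathscr Y$, and let $A:\mathscr X\to\mathscr Y$ be linear and bounded. The problem $\min_x f(x)+g(Ax)$ has the Lagrangian $\mathscr L(x,\lambda)=f(x)+\langle\lambda,Ax\rangle-g^*(\lambda)$. For $\tau>0$ with $\tau\|A\|<1$, take, as in [1],

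$$M(x,\lambda)=\tau\big(\partial f(x)+A^*\lambda,\ \partial g^*(\lambda)-Ax\big),\qquad C=\begin{pmatrix}I&-\tau A^*\\-\tau A&I\end{pmatrix}.$$

The operator $M$ is maximally monotone, and its zeros are the saddle points of $\mathscr L$; see [16]. The bounds on $C$ hold with $\alpha=1+\tau\|A\|$ and $\beta=1-\tau\|A\|$, so $\alpha\beta\le1$. With $\sigma_k=1/(1+\varepsilon_k)$, the algorithm $(S_k)$ becomes

$$\begin{cases}x_k=\operatorname{prox}_{\tau\sigma_kf}\big(\sigma_k(x_{k-1}-\tau A^*\lambda_{k-1})\big),\\ \lambda_k=\operatorname{prox}_{\tau\sigma_kg^*}\big(\sigma_k(\lambda_{k-1}+\tau A(2x_k-x_{k-1}))\big).\end{cases}$$

**Corollary 3.1.** *Suppose that $\mathscr L$ has a saddle point and that (3.1) holds. Then $(x_k,\lambda_k)$ converges strongly to the saddle point $(\bar x,\bar\lambda)$ of minimum norm. For the parameters of Theorem 3.2,*

$$0\le G_k:=\mathscr L(x_k,\bar\lambda)-\mathscr L(\bar x,\lambda_k)=o(r_k).$$

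*If, in addition, $g$ is the indicator function of a point $y$, then $\|Ax_k-y\|$ and $|f(x_k)-f(\bar x)|$ are $\mathscr O(r_k)$.*

*Proof.* Convergence follows from Theorem 3.1. Adding the subgradient inequalities for $\mathscr L(\cdot,\lambda_k)$ and $-\mathscr L(x_k,\cdot)$ gives $0\le\tau G_k\le\langle\xi_k,u_k-\bar u\rangle$, and this is $o(r_k)$. In the last case, the second component of $\xi_k$ is $\tau(y-Ax_k)$, and $f(x_k)-f(\bar x)=G_k-\langle\bar\lambda,Ax_k-y\rangle$. □

## 4. Examples on the Assumptions

**Example 4.1** (The parameters must vanish). Take $\mathscr H=\mathbb R$, $C=I$, $Mu=u-1$ and $\varepsilon_k=1$. Then (1.1) holds. However, $u_k=(u_{k-1}+1)/3\to1/2$, while $\bar u=1$.

**Example 4.2** (The range $b<2/\alpha$ is exact). Take $\mathscr H=\mathbb R$, $M=0$, $C=\alpha I$ and $u_0=1$. Let $\varepsilon_k=\alpha t_k$, where

$$t_{2j}=\frac1{8j},\qquad t_{2j-1}=t_{2j}-t_{2j}^3.$$

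Both (1.1) and (3.1) hold. We have $u_k=1/\Pi_k$ and $E_k=\frac\alpha2t_k^2u_k^2$.

Let $b\ge2/\alpha$, $k=2j-1$ and $t=t_{2j}$. Since $(1+2t)/(1+t)^2\ge1-t^2$,

$$(1+b\varepsilon_{k+1})E_{k+1}-E_k\ge\frac\alpha2u_k^2t^2\big[(1-t^2)-(1-t^2)^2\big]=\frac\alpha2u_k^2t^4(1-t^2).$$

Estimate (3.2) would bound the left-hand side by $\alpha R_0t^5$. This would force $R_0\ge u_k^2(1-t^2)/(2t)$ for every $j$. But $\ln\Pi_k\le\frac14(1+\ln j)$, so $u_k^2/t\ge8j/\sqrt{ej}\to+\infty$. Hence no constant $R_0$ works. In particular, the estimate with $b=\beta$ can fail whenever $\alpha\beta\ge2$.

## 5. Conclusion and Comments

Under $(\mathbf H_0)$ and (3.1), strong convergence of $(S_k)$ rests on inequality (3.3) and on the fact that $\liminf m_k\ge\|\bar u\|^2$. The latter has a simple meaning. The quantity $m_k$ acts as a quadratic penalty for the problem of minimizing $\|u\|^2$ over $M^{-1}0$, and a penalty whose weight tends to infinity cannot stay a fixed amount below the optimal value.

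Compared with the shortest earlier route known to us, the proof drops the preliminary bound on the iterates, the finiteness of an upper limit, and the variational inequality of the projection. The concluding lemma on real sequences reduces to the monotonicity of $\Pi_k(s_k-\alpha r)$.

The argument relies on the term $\|v_k\|_C^2$, which the implicit discretization creates. It does not address the continuous-time results of [1, Section 3], where that term is absent.
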